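# On the Existence of a Randomized Dimension for Discriminative Feature Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In Discriminative Feature Feedback (DFF), a learner justifies each prediction by an earlier example, and after a mistake it receives a feature that separates the two examples. The DFF dimension gives the optimal deterministic mistake bound. Iverson, Lechner and Sabato (2026) showed that randomization can improve on it by an infinite factor, and asked whether a randomized DFF dimension exists. We answer this question for finite histories, and the answer depends on the adversary.

Against adaptive adversaries, we give a dimension that equals the optimal expected mistake bound in the realizable setting and has witnesses of bounded size. Against oblivious adversaries, we prove that no such dimension exists. There are binary teacher classes on which no learner beats coin flipping, although every restriction to a prescribed number of examples, or of teachers, can be learned with six expected mistakes. Consequently, no dimension with bounded witnesses and no first-order condition characterizes finite mistake bounds, sublinear mistake bounds, or vanishing regret. This impossibility is sharp: finite witnesses of unbounded size do characterize sublinear learnability, and for two labels they determine the mistake bound up to a necessary logarithmic factor.

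**Keywords:** Discriminative Feature Feedback, Online Learning, randomization, combinatorial dimensions

## 1. Introduction

Discriminative Feature Feedback (Dasgupta et al., 2018) models a teacher who explains corrections. The learner predicts that a new example has the label of an example it has already seen. If it is wrong, the teacher supplies the label and a feature on which the two examples differ. The learner's choice of the earlier example therefore affects what it learns.

In Online Learning, the Littlestone dimension determines the optimal mistake bound up to a factor of two, whether or not the learner randomizes and whether or not the adversary adapts (Littlestone, 1988; Ben-David et al., 2009). Bar Oz et al. (2025) found its counterpart for deterministic DFF learners and left the randomized case open. Iverson et al. (2026) then showed that a class of infinite DFF dimension can be learned with two expected mistakes. This left randomized DFF without a criterion for learnability, and they asked whether a randomized DFF dimension could provide one.

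We show that it can against an adaptive adversary, and that it cannot when the teacher is fixed in advance. The property at issue is common to the VC, Littlestone, DS and DFF dimensions: the statement "the dimension is at least $d$" has a witness in which the number of examples is bounded independently of the class. We call a dimension *local* if either the number of examples or the number of teachers in its witnesses is bounded in this way.

Our contributions for oblivious adversaries are:

- No local dimension and no first-order dimension characterizes learnability. Such a dimension cannot even separate classes that force $T/2$ mistakes in $T$ rounds from classes that allow six mistakes and regret $O(\sqrt{k\log k})$ under $k$ exceptions. This holds with two labels and six history examples.
- A non-local parameter characterizes sublinear learnability. With two labels, the optimal mistake bound is either exactly $T/2$ or $O(\log T)$.

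Our contributions for adaptive adversaries are:

- A local dimension that equals the optimal realizable mistake bound, and a purely combinatorial dimension that is polynomially related to it.
- A class with six expected mistakes against oblivious adversaries and $T/2$ against adaptive ones, in the realizable setting. The separation proved by Iverson et al. (2026) is a factor of two, in the non-realizable setting.

### Related work

DFF was first analyzed for a specific component model (Dasgupta et al., 2018; Dasgupta and Sabato, 2020; Sabato, 2023). Bar Oz et al. (2025) introduced general teacher classes, and used secret sharing to prove a non-realizable lower bound. We also use secret sharing, with a scheme whose privacy fails on every small part of its support. The use of features to carry encoded messages follows these authors and Iverson et al. (2026).

Filmus et al. (2023) defined the randomized Littlestone dimension, and Filmus et al. (2024) studied randomization and adaptivity under bandit feedback. Our exact adaptive dimension follows their minimax approach. The square root in our combinatorial bound comes from the tradeoff that governs apple tasting (Helmbold et al., 2000; Raman et al., 2024).

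Dimensions have been ruled out in other models by set-theoretic independence (Ben-David et al., 2019; see also Hanneke and Yang, 2023), by hiding hardness at ever finer accuracy scales (Lechner and Ben-David, 2024; see also Hanneke et al., 2026), and by adding an informative action outside the witness (Brukhim et al., 2025). The obstruction here is different. In our setting, extending a problem never makes it easier, and every finite-horizon lower bound is approached on finite subproblems. What fails is any bound on their size. In the terminology of Lechner and Ben-David, there is a finitary characterization but no uniformly bounded one. We borrow their final step of collecting witnesses into one learnable class.

The closest construction is the separation of the DS and Natarajan dimensions by Brukhim et al. (2022), which also exploits finite structures without short cycles. Their witnesses still use boundedly many examples. Our decoder orients a forest, as in one-inclusion prediction (Haussler et al., 1994). Section 6 adapts online boosting (Beygelzimer et al., 2015) to a setting in which each round can serve only one weak learner.

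## 2. Preliminaries

Let $\mathcal X$ be a domain, $\mathcal Y$ a label set, and $\Phi\subseteq\{0,1\}^{\mathcal X}$ a set of features. A *teacher* is a pair $h=(f,\psi)$ with $f:\mathcal X\to\mathcal Y$. When $f(x)\ne f(\hat x)$, the feature $\psi(x,\hat x)\in\Phi$ equals $1$ on $x$ and $0$ on $\hat x$. Otherwise $\psi(x,\hat x)=\bot$.

A *problem* $P=(\mathcal X,\mathcal Y,\Phi,\mathcal T,H)$ has a nonempty teacher class $\mathcal T$ and a *history* $H\subseteq\mathcal X\times\mathcal Y$ consistent with all its teachers. **Throughout, $H$ is finite and nonempty.** The other sets may be infinite.

In round $t$, the learner sees $x_t$ and chooses a pair $(\hat x_t,\hat y_t)$ from $H$ or from the earlier labeled examples. It then sees $y_t=f(x_t)$. If $\hat y_t\neq y_t$, it has made a mistake and also sees $\psi(x_t,\hat x_t)$. A randomized learner maps the transcript and $x_t$ to a distribution over the available pairs. By Kuhn's theorem, private memory of past coin tosses adds no power.

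An *oblivious* adversary fixes a teacher in $\mathcal T$ and all examples in advance. In the $k$-non-realizable setting, it also fixes at most $k$ *exception rounds*, and arbitrary substitute teachers for them. An *adaptive* adversary chooses, at the start of each round, an example and a teacher in $\mathcal T$ consistent with the feedback so far.¹

We denote the optimal realizable expected mistake bounds over $T$ rounds by $\mathcal M^{\rm obl}(P;T)$ and $\mathcal M^{\rm adapt}(P;T)$. We omit $T$ when one learner must handle all horizons, and add a subscript $k$ when exceptions are allowed.

A problem is *standard* if $\mathcal Y=\{0,1\}$ and $H=\{(b_{y,a},y):y\in\{0,1\},\,a\in[3]\}$. We call the six distinct examples $b_{y,a}$ *anchors*.

**Definition 1 (Fragment)** A *fragment* of $P$ is a pair $F=(S,\mathcal W)$, where $S\subseteq\mathcal X$ contains the history examples and $\emptyset\ne\mathcal W\subseteq\mathcal T$. Its *size* is $\min(|S|,|\mathcal W|)$. Its features are those returned by $\mathcal W$ on $S\times S$. A problem $P'$ *contains a copy* of $F$ if there are injections from the examples, features and teachers of $F$ into those of $P'$ that map $H$ onto the history of $P'$ and preserve labels, feedback, and feature values on $S$.

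**Definition 2 (Local and first-order dimensions)** A *dimension* is any map $D$ from problems to $[0,\infty]$.

- $D$ is *local* if there is an integer-valued function $B$ with the following property. For every $P$ with $D(P)=\infty$ and every $d\in\mathbb N$, some fragment of $P$ of size at most $B(d,|H|)$ forces $D\ge d$ in every problem that contains a copy of it.
- $D$ is *first-order* if, on standard problems, $D(P)=\infty$ is equivalent to a possibly infinite set of first-order sentences. The sentences quantify over examples, features and teachers. They use equality, constants for the anchors, and the relations $f(x)=1$, $\phi(x)=1$ and $\psi(x,\hat x)=\phi$.

These are permissive forms of the finite-character requirements of Ben-David et al. (2019), Brukhim et al. (2025), and the uniformly bounded requirement of Lechner and Ben-David (2024). The function $B$ may grow arbitrarily fast, and a witness may have infinitely many teachers or infinitely many examples. The DFF dimension satisfies both conditions, since a shattered tree of height $d$ has at most $(|H|+d)^{d+1}$ nodes.

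¹ One may instead allow any teacher whose answer to each available pair keeps the transcript realizable. Section 5 holds with the moves enlarged accordingly. A witness then includes, for each move and pair, one teacher in $\mathcal T$ consistent with that answer and the preceding transcript.

## 3. Main Results

Table 1 summarizes the realizable setting.

| Setting | Characterizing local dimension | Optimal mistake bound | Growth with two labels |
|---|---|---|---|
| deterministic | exists [B25] | DFF dimension [B25] | $O(1)$ or $T$ [B25] |
| randomized, adaptive | exists [T12, T14] | $\mathrm{RDFF}$ [T12] | $O(1)$ or $T/2$ [T14] |
| randomized, oblivious | does not exist [T3] | at least $\min(T,\nu-1)/4$; at most $O(\sqrt{\nu T}\log T)$ [T17] | $O(\nu\log T)$ or $T/2$ [T17] |

*Table 1: B25 is Bar Oz et al. (2025), and T denotes a theorem of this paper. The parameter $\nu$ is defined in Section 6. The last column assumes that both labels occur in the history.*

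Section 4 proves the main result, the impossibility of a dimension for oblivious adversaries. Section 5 constructs the dimensions for adaptive adversaries. Section 6 gives the characterization that remains possible for oblivious adversaries. We do not address adaptive adversaries in the non-realizable setting.

## 4. No dimension for oblivious adversaries

**Theorem 3** *Let $D$ be a local or first-order dimension. There is a standard problem $P$ for which one of the following holds:*

1. *$D(P)<\infty$, but $\mathcal M^{\rm obl}(P;T)=T/2$ for every $T$.*
2. *$D(P)=\infty$, but $\mathcal M^{\rm obl}(P)\le6$ and $\mathcal M_k^{\rm obl}(P)\le k+O(\sqrt{k\log k})$ for all $k\ge2$.*

We prove the theorem by constructing unlearnable problems whose small fragments all have the following property.

**Definition 4 (Decodable)** A fragment $(S,\mathcal W)$ of a standard problem is *decodable* if there is a map $\mathrm{Dec}:S\times\Phi\to\{0,1\}^S$ such that, for every $(f,\psi)\in\mathcal W$ and $x\in S$, there is $a\in[3]$ for which
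$$\mathrm{Dec}\big(x,\psi(x,b_{1-f(x),a})\big)$$
differs from $f$ on at most one point of $S$. A problem is decodable if $(\mathcal X,\mathcal T)$ is.

**Theorem 5** *For every $g\in\mathbb N$ there is a standard problem $U_g$ such that $\mathcal M^{\rm obl}(U_g;T)=T/2$ for all $T$, and every fragment of size at most $g$ is decodable.*

### 4.1. Learning a decodable problem

**Lemma 6** *A decodable problem satisfies $\mathcal M^{\rm obl}(P)\le6$, and $\mathcal M_k^{\rm obl}(P)\le k+O(\sqrt{k\log k})$ for $k\geq2$.*

**Proof** We prove the realizable bound here and the other bound in Appendix A.

The learner predicts the known label on previously seen examples, and otherwise follows a current guess of $f$. It explains each prediction by a uniformly random anchor with that label. The initial guess is arbitrary and is replaced at the first mistake. Every later guess is replaced at the second mistake made under it. The replacement is $\mathrm{Dec}(x_t,\phi_t)$, where $\phi_t$ is the feature just received.

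Whether a round is a mistake is determined before its anchor is drawn. Hence each new guess, conditionally on the past, has probability at least $1/3$ of being wrong on at most one point. Such a guess causes at most one mistake and is never replaced. In expectation, at most two other decoded guesses precede it. The total is at most $1+2\cdot2+1=6$. ■

This argument allows the examples to be chosen adaptively, provided that the teacher is fixed. The realizable part of Theorem 3 therefore holds for that adversary as well.

### 4.2. A hard finite problem

We split a secret into three shares, each independent of the secret. Join each possible sharing to its three shares by an edge. On a part of this graph without cycles, two shares out of three will suffice to recover the secret, each on its own. We therefore want a scheme in which all cycles are long.

**Lemma 7** *For every finite set $C$ and integer $L$, there are a finite nonempty set $Z$ and permutations $\pi_{c,a}$ of $Z$, for $c\in C$ and $a\in[3]$, with the following property. The bipartite graph that joins each $(c,z)\in C\times Z$ to the three vertices $(a,\pi_{c,a}(z))\in[3]\times Z$ has no cycle of length at most $2L$.*

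**Proof** Free groups are residually finite: each nonidentity element survives in some finite quotient. Taking a product of finitely many quotients gives a finite group $Z$ with elements $\gamma_{c,a}$ such that no nonempty reduced word of length at most $2L$ in these elements is trivial. Set $\pi_{c,a}(z)=z\gamma_{c,a}$.

Along a cycle of length $2m$, let the first coordinates be $c_1,a_1,\dots,c_m,a_m$. Distinct neighbors of a vertex have distinct first coordinates, so $c_i\ne c_{i+1}$ and $a_i\ne a_{i+1}$, cyclically. The cycle gives the reduced relation
$$\gamma_{c_1,a_1}\gamma_{c_2,a_1}^{-1}\gamma_{c_2,a_2}\cdots\gamma_{c_m,a_m}\gamma_{c_1,a_m}^{-1}=1.$$
Thus $m>L$. ■

Fix $n,g\geq1$ and put $L=2^ng$. We construct a finite problem $P_{n,g}$ from a tree with levels $W_0,\dots,W_n$.

**The tree.** The level $W_0$ contains only the root. Given $W_{s-1}$, apply Lemma 7 to $C_s=W_{s-1}\times\{0,1\}$, obtaining $Z_s$ and its permutations. Set $W_s=C_s\times Z_s^n$. A node $w=(w',y,z_1,\dots,z_n)$ has parent $w'$ and *bit* $y$. It represents $n$ sharings of the secret $(w',y)$, one for each round.

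For $t\in[n]$ and $a\in[3]$, let $v_{t,a}$ be the empty string at the root, and define
$$v_{t,a}(w)=\big(v_{t,a}(w'),\ \pi_{(w',y),a}(z_t)\big)\in Z_1\times\dots\times Z_s.$$

**The domain.** The examples are the anchors, the non-leaf nodes, and a *tag* for each element of $[n]\times[3]\times Z_1\times\dots\times Z_n$. The features are the indicators of sets of one or two examples. Put $t(x)=s$ for $x\in W_{s-1}$, and $t(x)=1$ for anchors and tags.

**The teachers.** Each leaf $\omega\in W_n$ defines a teacher. Let $\omega_0,\dots,\omega_n=\omega$ be its path from the root, and let $y_s$ be the bit of $\omega_s$. Set $f_\omega(\omega_{s-1})=y_s$ for $s\in[n]$. Anchors have their history labels, and all other examples have label $0$. With $t=t(x)$, define
$$\psi_\omega(x,b_{1-f_\omega(x),a})=\mathbf 1_{\{x,\ (t,a,v_{t,a}(\omega))\}}.$$
For any other $\hat x$ whose label differs from that of $x$, set $\psi_\omega(x,\hat x)=\mathbf 1_{\{x\}}$. This is a valid teacher, because no tag is an anchor.

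**Lemma 8** $\mathcal M^{\rm obl}(P_{n,g};n)=n/2$.

**Proof** Coin flipping gives the upper bound. For the lower bound, draw $\omega$ uniformly before the interaction, and present $x_t=\omega_{t-1}$, whose label is $y_t$.

Fix $\alpha\in[3]^n$ and let $V_\alpha=(v_{i,\alpha_i}(\omega))_{i\in[n]}$. Given $(\omega_{s-1},y_s)$, the $s$-th coordinates of these $n$ strings are uniform on $Z_s^n$, since they are permutations of independent uniform variables. Their earlier coordinates are functions of $\omega_{s-1}$. Applying this for $s=t,\dots,n$ shows that, given $(\omega_{t-1},y_t)$, all coordinates from $t$ onward are jointly uniform. Hence $y_t$ is a fair bit independent of $(\omega_{t-1},V_\alpha)$.

Now fix the learner's coins and a possible transcript $\theta$ up to the presentation of $x_t$. Let $\alpha_i$ be the index of the anchor used in round $i$ of $\theta$, and let $\alpha_i=1$ if there is none. Whether $\theta$ occurs is determined by $(\omega_{t-1},V_\alpha)$. So $y_t$ is fair conditionally on $\theta$, and round $t$ is a mistake with probability $1/2$. ■

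### 4.3. Decoding the small fragments

**Lemma 9** *Every fragment $(S,\mathcal W)$ of $P_{n,g}$ of size at most $g$ is decodable.*

**Proof** If $|S|\le g$, let $K$ be the set of tree nodes in $S$. Otherwise, let $K$ consist of one defining leaf for each teacher in $\mathcal W$. In both cases $|K|\le g$. We construct the decoder separately for each value $t$ of $t(x)$, so fix $t$.

*Sharings and views.* A *sharing* at level $s$ is an element $(w,y,z)\in C_s\times Z_s$. Its three *views* are
$$\big(a,\ v_{t,a}(w),\ \pi_{(w,y),a}(z)\big),\qquad a\in[3].$$
Join each sharing to its views. Deleting the middle component of every view maps this graph to the graph of Lemma 7, injectively on edges. A cycle therefore maps to a closed trail of the same length. It follows that any $L$ or fewer sharings, together with their views, form a forest.

A node $w=(w',y,z_1,\dots,z_n)$ determines the sharing $e(w)=(w',y,z_t)$, whose views are $(a,v_{t,a}(w))$.

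*Closing the set $K$.* We define sets $E_s$ of level-$s$ sharings for $s=n,\dots,1$, with $E_{n+1}=\emptyset$. Start $E_s$ with $e(w)$ for every $w\in W_s$ that lies in $K$ or is the first component of a sharing in $E_{s+1}$. Call a level-$s$ view *covered* if it is a view of a sharing in $E_s$. While some sharing outside $E_s$ has at least two covered views, add it to $E_s$.

We claim that $|E_s|\le2^{n-s+1}k_s$, where $k_s$ counts the nodes of $K$ at levels $s$ and deeper. By downward induction, the starting size $m$ is at most $2^{n-s}k_s$, so $2m\le L$. If $m=0$, nothing is added. Otherwise, suppose that $m$ additions occur. The resulting $2m$ sharings form a forest, so each addition merged at least two components. This is impossible, since there were at most $m$ components initially. The claim follows.

The final sets have three properties:

(a) Each $E_s$ forms a forest with its views.

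(b) A level-$s$ sharing outside $E_s$ has at most one covered view.

(c) If $(a,u_1,\dots,u_{s+1})$ is covered and $s\geq1$, then $(a,u_1,\dots,u_s)$ is covered.

For (c), if the longer view belongs to $(w,y,z)\in E_{s+1}$, the shorter one belongs to $e(w)\in E_s$.

Root every component of every forest at a view. Say that a sharing *owns* its children. Each sharing in $E_s$ owns two of its three views, and each view has at most one owner.

*The decoder.* From $x$ and the feature, read the tag $(t,a,u_1,\dots,u_n)$. Find the largest $s\ge1$ such that $(a,u_1,\dots,u_s)$ is covered. If this view exists and has an owner $(w,y,z)$, label $w$ by $y$, and label each proper ancestor of $w$ by the bit of its child on the path to $w$. In all cases, give the anchors their history labels and give all remaining examples label $0$.

*Correctness.* Fix a leaf $\omega$. Let $r$ be the largest $s$ with $e(\omega_s)\in E_s$, or $0$ if there is none. Then $\omega_s\notin K$ for all $s>r$.

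If $r<n$, then by (b) at most one index $a$ makes $(a,v_{t,a}(\omega_{r+1}))$ covered. If $r\ge1$, exactly one index $a$ gives a view $(a,v_{t,a}(\omega_r))$ that $e(\omega_r)$ does not own. Choose $a\in[3]$ that avoids both.

By (c), no prefix of $(a,v_{t,a}(\omega))$ is covered beyond level $r$. So the decoder finds the owner $e(\omega_r)$ when $r\ge1$, and finds no covered view when $r=0$. Its output agrees with $f_\omega$ outside $\{\omega_r,\dots,\omega_{n-1}\}$.

If $K$ is the set of nodes in $S$, only $\omega_r$ among these points can lie in $S$. If $K$ is the set of leaves for $\mathcal W$ and $\omega\in K$, then $r=n$ and the output is exact. ■

### 4.4. Combining fragments

Let $F_i=(S_i,\mathcal W_i)$, $i\in\mathbb N$, be fragments of standard problems. Their *sum* is the following standard problem.

Its domain contains the sets $S_i$, made disjoint except that corresponding anchors are identified. It also contains a new example $\tau_\phi$ for each feature $\phi$ of each $F_i$, and a new example $\tau_h$ for each teacher $h$ of each $F_i$. A feature $\phi$ of $F_i$ keeps its values on $S_i$, equals $1$ on $\tau_\phi$, and equals $0$ elsewhere.

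A teacher $h\in\mathcal W_i$ acts as before within $S_i$, and labels all other examples $0$. On any remaining pair $(x,\hat x)$ with different labels, it returns $\mathbf 1_{\{x,\tau_h\}}$ if $\hat x$ is an anchor, and $\mathbf 1_{\{x\}}$ otherwise. The sum contains a copy of every $F_i$.

**Lemma 10** *A fragment $(S,\mathcal W)$ of the sum is decodable if $(S\cap S_i,\mathcal W\cap\mathcal W_i)$ is decodable for every $i$ with $\mathcal W\cap\mathcal W_i\neq\emptyset$.*

**Proof** Consider the feedback of $h\in\mathcal W_i$ on $x$ against an anchor. If $x\in S_i$, the feature identifies $i$ and the original feature. Apply the $i$-th decoder and extend its output by zeros. If $x\notin S_i$, the feature and $x$ identify $h$, so output its labeling. The decoder can tell these cases apart, since only in the second does the feature hold on a teacher's new example. ■

**Proof [of Theorem 5]** Let $U_g$ be the sum of the problems $P_{n,g}$ over all $n$. It contains a copy of $P_{T,g}$, so Lemma 8 and coin flipping give $\mathcal M^{\rm obl}(U_g;T)=T/2$. A fragment of size at most $g$ meets each summand in size at most $g$. It is decodable by Lemmas 9 and 10. ■

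**Proof [of Theorem 3]** If some $D(U_g)$ is finite, the first alternative holds. Assume that all are infinite. By Lemma 6, it suffices to find a decodable problem of infinite dimension.

Suppose that $D$ is local. For each $d$, take $g=B(d,6)$ and a fragment $F_d$ of $U_g$, of size at most $g$, that forces $D\ge d$. Each $F_d$ is decodable, so their sum is decodable by Lemma 10. The sum contains every $F_d$, so its dimension is infinite.

Suppose that $D$ is first-order. Let $U$ be the ultraproduct of the $U_g$ over a nonprincipal ultrafilter. By Łoś's theorem, a sentence holds in $U$ exactly when the set of $g$ for which it holds in $U_g$ belongs to the ultrafilter. The requirements on a standard problem are first-order, including that distinct features, and distinct teachers, differ somewhere. Hence $U$ is a standard problem with $D(U)=\infty$.

A fragment of $U$ with finitely many examples and teachers is described by one existential sentence. It therefore has a copy in $U_g$ for arbitrarily large $g$, and is decodable.

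Candidate decoders for $U$ form the compact space $\{0,1\}^{\mathcal X\times\Phi\times\mathcal X}$. Those that decode a given finite fragment form a nonempty closed set, which shrinks as the fragment grows. So one map decodes all finite fragments. It also decodes $U$, because a failure is exhibited by one teacher, one example, and two wrong points for each of the three indices $a$. ■

## 5. A randomized DFF dimension for adaptive adversaries

A *state* is a pair $\sigma=(V,G)$, where $\emptyset\ne V\subseteq\mathcal T$, and $G\supseteq H$ is a finite set of labeled examples consistent with all of $V$. The initial state is $\sigma_0=(\mathcal T,H)$.

A *move* is a pair $m=(x,h)$ with $h=(f,\psi)\in V$. For $e\in G$, let $\ell(m,e)$ indicate that the label of $e$ differs from $f(x)$. The next state $\sigma[m,e]$ keeps the teachers in $V$ that answer $e$ on $x$ as $h$ does, and adds $(x,f(x))$ to $G$. The learner can compute it from the feedback.

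Write $(V',G')\preceq(V,G)$ if $V'\subseteq V$ and $G'\supseteq G$. Always $\sigma[m,e]\preceq\sigma$. If $\sigma'\preceq\sigma$, every move $m$ at $\sigma'$ is a move at $\sigma$, and $\sigma'[m,e]\preceq\sigma[m,e]$ for every $e$ available at $\sigma$.

### 5.1. An exact dimension

**Definition 11** A *weighted tree* of depth $0$ is a leaf of value $0$. A weighted tree of depth $n$ at $\sigma=(V,G)$ consists of an example $x$, a distribution $q$ on at most $|G|+1$ moves with example $x$, and a tree of depth $n-1$ at $\sigma[m,e]$ for each such move $m$ and each $e\in G$. If these subtrees have values $u_{m,e}$, its value is
$$\min_{e\in G}\ \mathbb E_{m\sim q}[\ell(m,e)+u_{m,e}].$$
Let $R_n(\sigma)$ be the supremum of these values. The *randomized DFF dimension* is $\mathrm{RDFF}(P)=\sup_nR_n(\sigma_0)$.

**Theorem 12** *For every problem, $\mathcal M^{\rm adapt}(P)=\mathrm{RDFF}(P)$. Moreover, for $d\ge1$, $\epsilon\in(0,1)$ and $N\ge3d^2/\epsilon^2$,*
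$$R_N(\sigma_0)\ \ge\ \min\{d,\ (1-\epsilon)\,\mathrm{RDFF}(P)\}.$$
*In particular, $\mathrm{RDFF}$ is local.*

The equality is a minimax argument. The depth bound is what gives bounded witnesses, for finite values of the dimension as well as infinite ones.

**Proof** The set $G$ is finite and the payoffs are bounded. The minimax theorem, together with Carathéodory's theorem in $\mathbb R^G$ for the support bound, gives
$$R_n(\sigma)=\sup_x\ \min_{p}\ \sup_{m=(x,h)}\ \mathbb E_{e\sim p}\big[\ell(m,e)+R_{n-1}(\sigma[m,e])\big],\tag{1}$$
where $p$ ranges over distributions on $G$. By induction, $R_n(\sigma)$ is nondecreasing in $n$ and in the order $\preceq$.

An adversary that samples moves from a tree forces its value in expectation. A learner that uses the minimizers in (1) pays at most $R_T(\sigma_0)$ in $T$ rounds. Thus $\mathcal M^{\rm adapt}(P;T)=R_T(\sigma_0)$.

Let $R=\sup_nR_n$, and suppose that $R(\sigma_0)$ is finite. For given $\sigma\preceq\sigma_0$ and $x$, a limit point $p$ of the minimizers satisfies $\mathbb E_p[\ell(m,e)+R(\sigma[m,e])]\le R(\sigma)$ for all moves $m$. Playing it costs at most $R(\sigma_0)$ over every horizon. This proves the equality.

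For the depth bound, suppose that $v=R_N(\sigma_0)<d$. We give a learner with at most $v/(1-\epsilon)$ expected mistakes. Put $\delta=\epsilon/(3d)$ and $\lambda=\epsilon\delta$, so that $\lambda N\ge d$.

The learner keeps the current state $\sigma$ and a counter $n$, initially $N$. Before each round, it decrements $n$ while $R_n(\sigma)-R_{n-1}(\sigma)>\lambda$. The quantity $R_n(\sigma)$ never increases, and each decrement lowers it by more than $\lambda$. So $n$ never reaches $0$.

The potential $R_{n-1}(\sigma)\in[0,v]$ is also nonincreasing. Let $\Delta\in[0,d]$ be its drop in the round, and let $p$ be the minimizer in (1) for the current example. For every move,
$$\mathbb E_p\Delta\ge\mathbb E_p\ell-\lambda.$$

If every label has probability at most $1-\delta$ under $p$, play $p$. Then $\mathbb E_p\ell\ge\delta$, so $\mathbb E_p\Delta\ge(1-\epsilon)\mathbb E_p\ell$.

Otherwise, play $p^*$, which is $p$ conditioned on its most likely label. If that label is correct, there is no mistake. If it is wrong, then
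$$\mathbb E_{p^*}\Delta\ \ge\ \mathbb E_p\Delta-\delta d\ \ge\ 1-\delta-\lambda-\delta d\ \ge\ 1-\epsilon.$$
Summing over rounds gives $\mathrm{RDFF}(P)\le v/(1-\epsilon)$.

Finally, if $\mathrm{RDFF}(P)=\infty$, some tree of depth $12(d+1)^2$ has value at least $d$. Its number of nodes is bounded in terms of $d$ and $|H|$. Its examples and teachers, with the history examples, form a fragment, and the same tree exists in every problem that contains a copy of this fragment. ■

### 5.2. A combinatorial dimension

Finiteness of $\mathrm{RDFF}$ can be expressed without probabilities. In the DFF dimension, the adversary chooses its answer after seeing the explanation. Here it must commit to two moves that together handle all explanations.

**Definition 13** Every state is *$0$-deep*. A state $\sigma=(V,G)$ is *$(n+1)$-deep* if there are moves $m,m'$ with the same example such that:

- $\sigma[m,e]$ is $n$-deep for every $e\in G$;
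- for every $e\in G$ with $\ell(m,e)=0$, we have $\ell(m',e)=1$ and $\sigma[m',e]$ is $n$-deep.

By induction, an $(n+1)$-deep state is $n$-deep. Let $c(\sigma)$ be the supremum of the $n$ for which $\sigma$ is $n$-deep. The *commitment dimension* of $P$ is $c=c(\sigma_0)$.

For instance, the class $\mathcal T_3$ of Iverson et al. (2026) has $c=1$, since against every move some explanation reveals the teacher.

**Theorem 14** *For every problem,*
$$\sqrt{2c+4}-2\ \le\ \mathrm{RDFF}(P)\ \le\ c\,(|H|+c).$$
*If there are two labels, both in $H$, and $c=\infty$, then $\mathcal M^{\rm adapt}(P;T)=T/2$ for all $T$.*

**Proof** For the upper bound, let $c<\infty$. The learner stores a state $\sigma=(V,G)$, and replaces it by $\sigma[m,e]$ only when this lowers $c(\cdot)$. Call that event *progress*. The true state is always $\preceq\sigma$, so the adversary's move is always a move at $\sigma$.

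Given $x$, suppose first that every move with example $x$ allows progress for some $e\in G$. The learner then draws $e$ uniformly from $G$.

Otherwise, fix a move $m$ that allows no progress, and let $G_m=\{e\in G:\ell(m,e)=0\}$. Since $\sigma$ is not $(c(\sigma)+1)$-deep, for every move $m'$ with example $x$ some $e\in G_m$ is correct or makes progress. In particular, $G_m\ne\emptyset$. The learner draws $e$ uniformly from $G_m$. All these pairs have the same label, so either none is a mistake or one makes progress.

In both cases, the probability of a mistake is at most $|G|$ times the probability of progress. Progress occurs at most $c$ times, and $|G|\le|H|+c$. This proves the upper bound.

For the lower bound, let $v_0=0$ and $v_{n+1}=v_n+1/(2+v_n)$. We show by induction that $n$-deep states have $R_n\ge v_n$. At an $(n+1)$-deep state, play $m'$ with probability $q=1/(2+v_n)$, and $m$ otherwise. A pair with $\ell(m,e)=0$ gives value at least $q+v_n$. Any other pair gives at least $(1-q)(1+v_n)$. Both equal $v_{n+1}$. Since $(v_{n+1}+2)^2\ge(v_n+2)^2+2$, the lower bound follows.

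With two labels in $H$, the moves $m$ and $m'$ have opposite labels. If $e$ is correct for $m'$ and $e_0$ is not, then $\sigma[m',e_0]\preceq\sigma[m',e]$, and $\sigma[m',e_0]$ is $n$-deep. So if $n$-deep states have $R_n\ge n/2$, all successors of both moves do too. Mixing the moves equally gives $R_{n+1}\ge(n+1)/2$. Coin flipping matches this bound. ■

**Corollary 15** *There is a standard problem with $\mathcal M^{\rm obl}(P)\le6$ and $\mathcal M^{\rm adapt}(P;T)=T/2$ for all $T$.*

**Proof** Apply Theorem 3 to $\mathrm{RDFF}$. The first alternative is impossible, because $\mathrm{RDFF}(P)\ge\mathcal M^{\rm obl}(P;T)$. In the second, Theorem 14 gives $c=\infty$, and hence the adaptive bound. ■

## 6. A non-local characterization for oblivious adversaries

We now show that Theorem 3 does not extend to finite witnesses of unbounded size.

**Definition 16** An *$n$-family* is a finite nonempty multiset of pairs, each consisting of a teacher in $\mathcal T$ and a sequence of $n$ examples. It is *hard* if every deterministic learner makes more than $n/4$ mistakes on average over it. Let $\nu=\nu(P)$ be the least $n\ge1$ with no hard $n$-family, or $\infty$ if there is no such $n$.

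**Theorem 17** *Every problem satisfies $\mathcal M^{\rm obl}(P;T)\ge\min(T,\nu-1)/4$. In addition:*

1. *With two labels, both in $H$, we have $\mathcal M^{\rm obl}(P;T)=O\big(\nu(1+\log(T/\nu))\big)$ for $T\ge\nu$. If $\nu=\infty$, then $\mathcal M^{\rm obl}(P;T)=T/2$ for all $T$.*
2. *With any label set, $\mathcal M^{\rm obl}(P;T)=O(\sqrt{\nu T}\log T)$ for $T\geq2$.*

*Thus $\mathcal M^{\rm obl}(P;T)=o(T)$ if and only if $\nu<\infty$. There is also a standard problem with $\mathcal M^{\rm obl}(P;T)=\Theta(\log T)$.*

The lower bound is immediate from the definition. We prove the first item here. The second item and the logarithmic example are in Appendix B.

**Lemma 18** *If no $n$-family is hard, some learner makes at most $n/4$ expected mistakes on every oblivious realizable run of length $n$.*

**Proof** Fix finitely many pairs of a teacher and a sequence. Deterministic learners have finitely many behaviors on them. Against every rational distribution on these pairs, and hence every distribution, some behavior averages at most $n/4$ mistakes. The minimax theorem gives a learner that achieves this bound on each of the pairs.

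Learners form a product of finite simplices, which is compact. The expected number of mistakes on a given pair is continuous on this product. The finite intersection property gives one learner for all pairs. ■

Suppose that a learner $\mathcal A$ makes at most $(\frac12-\gamma)n$ expected mistakes on runs of length $n$, where $0<\gamma\le\frac12$. Restarting it every $n$ rounds gives at most $(\frac12-\gamma)(m+n)$ expected mistakes on runs of length $m$.

A *cascade* runs independent copies $\mathcal A_1,\mathcal A_2,\dots$ of this restarted learner. In each round, every copy proposes a pair using fresh coins. At most one copy is *trained*, meaning that it receives the feedback to its proposal. The others forget the round. Whether $\mathcal A_j$ is trained may depend only on a fresh random variable $U_t$, on $y_t$, and on the current proposals of $\mathcal A_1,\dots,\mathcal A_{j-1}$.

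Let $q_j(t)$ be the probability of this event over $U_t$, and let $Q_j=\mathbb E\sum_{t\le T}q_j(t)$. Put
$$\beta_+=1+2\gamma,\qquad\beta_-=\frac{1+2\gamma^2}{1+2\gamma}.$$
Let $\kappa_j(t,y)=\beta_-$ if $\mathcal A_j$ proposes label $y$ in round $t$, and $\kappa_j(t,y)=\beta_+$ otherwise.

**Lemma 19** *If $q_{j+1}(t)\le q_j(t)\kappa_j(t,y_t)$ always holds, then $Q_j\le\max(Q_1,2n/\gamma)$ for all $j$.*

**Proof** Condition on all $U_t$ and on the coins of the copies before $j$. This fixes the training rounds of $\mathcal A_j$, so it faces an oblivious realizable sequence. Averaging, its expected number of wrong proposals in training rounds is at most $(\frac12-\gamma)(Q_j+n)$.

Since $U_t$ is independent of the proposals in round $t$, this expectation equals $\mathbb E\sum_tq_j(t)\mathbf 1\{\mathcal A_j\text{ is wrong at }t\}$. Therefore
$$Q_{j+1}\le\beta_-Q_j+(\beta_+-\beta_-)(\tfrac12-\gamma)(Q_j+n)\le(1-\gamma^2)Q_j+2\gamma n.$$
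Here we used $(\frac12-\gamma)\beta_++(\frac12+\gamma)\beta_-=1-\gamma^2$ and $0\le\beta_+-\beta_-\le4\gamma$. The claim follows by induction. ■

**Proof [of Theorem 17, item 1]** Let $\mathcal A$ be as above and let $T\ge n$. In round $t$, for both labels $y$, define
$$p_1(y)=n/T,\qquad p_{j+1}(y)=p_j(y)\kappa_j(t,y).$$
Starting at $0$, lay out consecutive intervals $I_{1,0},I_{1,1},I_{2,0},I_{2,1},\dots$, where $I_{j,y}$ has length $p_j(y)$. We have $p_j(0)p_j(1)=(n/T)^2(1+2\gamma^2)^{j-1}$. Hence the intervals of the first
$$N=1+\left\lceil\frac{2\ln(T/n)}{\ln(1+2\gamma^2)}\right\rceil$$
copies cover $[0,1)$.

Draw $U_t$ uniformly from $[0,1)$. If it lies in $I_{j,y}$, predict $1-y$. Use the proposal of $\mathcal A_j$ if it has this label, and a history example otherwise. If $y_t=y$, train $\mathcal A_j$. Its feedback is available, because either its proposal was played or its proposal was correct.

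Thus every mistake trains exactly one copy, and $q_j(t)$ is the length of $I_{j,y_t}\cap[0,1)$. If this interval lies within $[0,1)$, then $q_j(t)=p_j(y_t)$. Otherwise $q_{j+1}(t)=0$. In both cases the hypothesis of Lemma 19 holds. Also $Q_1\le n$, so the expected number of mistakes is at most
$$2nN/\gamma=O\big(\gamma^{-3}n(1+\log(T/n))\big).$$

If $\nu<\infty$, Lemma 18 allows $n=\nu$ and $\gamma=1/4$. Finally, if $\mathcal M^{\rm obl}(P;n)<n/2$ for even one $n$, this bound is $O(\log T)$, and the lower bound of the theorem forces $\nu<\infty$. ■

## Appendix A. Proof of the non-realizable bound in Lemma 6

As in Iverson et al. (2026), we introduce experts when the feedback suggests them. We weight them by the specialist update of Freund et al. (1997). Fix $\eta\in(0,1/4]$.

**The learner.** Certain rounds, defined below, are *active*. After the $i$-th active round, let $\hat f_i=\mathrm{Dec}(x_t,\phi_t)$ if it was a mistake, and $\hat f_i=0$ otherwise.

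For $i,j\ge1$, expert $(i,j)$ has initial weight $1/(i(i+1)j(j+1))$. It wakes after the $i$-th active round and predicts by $\hat f_i$. Once the $j$-th active round has passed, it reverses its prediction on that round's example.

Let $q_t$ be the weighted fraction of awake experts that vote $1$, or $1/2$ if none is awake. The learner predicts $0$ if $q_t<\eta$, predicts $1$ if $q_t>1-\eta$, and otherwise predicts $1$ with probability $q_t$. It draws the anchor index independently and uniformly.

Put $\varepsilon_t=|q_t-y_t|$. The round is active if $\varepsilon_t\ge\eta$. Inactive rounds have no mistakes. In an active round, the mistake probability lies in $[\eta,\varepsilon_t/(1-\eta)]$. After an active round, multiply the weights of the wrong awake experts by $1-\eta$, and divide the weights of all experts that were awake by $1-\eta\varepsilon_t$. The total weight remains $1$.

**The analysis.** Fix a horizon $T$. Let $\mu\le T$ be the expected number of mistakes, and let $A$ be the number of active rounds. Then $\mathbb EA\le\mu/\eta$.

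Let $\tau$ be the first non-exception mistake whose decoding is wrong on at most one point, or $T$ if there is none. Each non-exception mistake has conditional probability at least $1/3$ of giving such a decoding. So at most three of them occur up to time $\tau$, in expectation. Let $k_1$ and $k_2$ count the exceptions up to $\tau$ and after $\tau$.

If $\tau<T$, let $i$ be the index of $\tau$ among active rounds. Let $j$ be the index of the first active round whose example is mislabeled by $\hat f_i$ relative to the true teacher, or $A+1$ if there is none. Expert $(i,j)$ errs in at most $k_2+1$ active rounds after $\tau$. Its weight starts at no less than $(A+2)^{-4}$ and never exceeds $1$. Taking logarithms gives
$$\sum_{t>\tau,\ t\text{ active}}\varepsilon_t\ \le\ \frac{k_2+1}{1-\eta}+\frac{4\ln(A+2)}{\eta}.$$
This also holds when $\tau=T$. Using $k_1+k_2\le k$, the inequality $(1-\eta)^{-2}\le1+4\eta$, and Jensen's inequality,
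$$\mu\le3+(1+4\eta)(k+1)+\frac6\eta\ln\left(\frac\mu\eta+2\right).$$

Take $\eta=\min\{1/4,\sqrt{(\ln k)/k}\}$. Bounding $\ln u$ by $\sqrt u$ shows that $\mu$ is at most a polynomial in $k$, independently of $T$. The logarithm is therefore $O(\log k)$, and $\mu\le k+O(\sqrt{k\log k})$. ■

## Appendix B. Remaining parts of Theorem 17

**Arbitrary labels.** Let $\nu<\infty$. Use a cascade with $n=\nu$ and $\gamma=1/4$, so that $\beta_+=3/2$ and $\beta_+\beta_-=9/8$. Take $N=\lceil2\ln T/\ln(9/8)\rceil$ copies and a parameter $\xi\in(0,1]$.

For each $j\le N$, with probability $\xi/N$ the learner selects $\mathcal A_j$ and plays its proposal. With the remaining probability, it plays a proposal with the most common label. After seeing $y_t$, it computes $w_1(t)=1/T$ and
$$w_{j+1}(t)=w_j(t)\,\kappa_j(t,y_t)\,\mathbf 1\{w_j(t)<1\}.$$
All these weights are below $2$. If $\mathcal A_j$ was selected, it is trained with probability $w_j(t)/2$.

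Thus $q_j(t)=\xi w_j(t)/(2N)$. Define $q_{N+1}(t)$ by the same formula. The recursion in Lemma 19 gives $Q_j\le8\nu$ for all $j\le N+1$.

If the most common label is wrong, at least half the proposals are wrong. In that case, either $w_j(t)\ge1$ for some $j\le N$, or $w_{N+1}(t)\ge(9/8)^{N/2}/T\ge1$. The expected number of mistakes is therefore at most
$$\xi T+\mathbb E\sum_t\sum_{j\le N+1}w_j(t)\ \le\ \xi T+\frac{16N(N+1)\nu}{\xi}.$$
If $N\sqrt{\nu/T}\le1$, choose this value for $\xi$. Otherwise, use the trivial bound $T\le N\sqrt{\nu T}$. Both give $O(\sqrt{\nu T}\log T)$. ■

**A problem with logarithmic growth.** The domain consists of the anchors, $\mathbb N$, and a tag $\tau_u$ of label $0$ for each $u\in\{0,1\}^{\mathbb N}$. A teacher has an arbitrary labeling $f$ of $\mathbb N$ and *hints* $u_{x,a}\in\{0,1\}^{\mathbb N}$, for $x\in\mathbb N$ and $a\in[3]$. For every $x,x'\in\mathbb N$, exactly one of the three values $u_{x,a}(x')$ must differ from $f(x')$. On $x\in\mathbb N$, the feedback against $b_{1-f(x),a}$ is the indicator of $\{x,\tau_{u_{x,a}}\}$. All other feature feedback is $\mathbf 1_{\{x\}}$.

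Consider a learner that uses random anchors and follows the hint from its first mistake. It makes at most $1+n/3$ expected mistakes in $n$ rounds, which is below $n/2$ for $n=7$. The first item of the theorem then gives $\nu<\infty$ and the bound $O(\log T)$.

For the lower bound, present $x_t=t$. Choose $f$ uniformly on $[T]$, and choose the wrong index independently and uniformly for each $(x,x')\in[T]^2$. Fix all other choices in advance. Given $f$, each observed hint is correct on each coordinate in $[T]$ independently with probability $2/3$.

After $m$ mistakes, the learner has at most $m$ hints. The posterior odds of the next label thus lie in $[2^{-m},2^m]$, and it errs with probability at least $2^{-m-1}$. Within the horizon, the time needed for $m$ mistakes is dominated by a sum of geometric variables of total mean below $2^{m+1}$. For $m=\lfloor\log_2T\rfloor-2$, Markov's inequality gives at least $m$ mistakes with probability at least $1/2$. Hence $\mathcal M^{\rm obl}(P;T)=\Omega(\log T)$. ■
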